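# Complexity of Teaching Threshold Functions by $n+1$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who may use only a few examples can sometimes do better by mislabeling some of them. Kobayashi and Shinohara showed this for the empty monomial. In this paper, we ask how far it extends to the class of threshold functions on $\{0,1\}^n$, whose teaching dimension is $2^n$.

We show that the optimal teaching error collapses at exactly $n+1$ examples. With at most $n$ examples, the error is at least $1/4$ for every target. With $n+1$ examples, it is at most $2^{-\Omega(n/\log^2 n)}$ for every target, and this exponent is optimal up to the factor $\log^2 n$. The collapse requires lies: any $n+1$ truthful examples of the majority function leave a constant error. We also show that $2n+2$ examples teach every target on all but $O(n^3)$ of the $2^n$ instances.

## 1 Introduction

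In the classical theory of teaching [SM91, GK95], a teacher presents examples until only the target concept is consistent with them. This may take far longer than any lesson can last. Kobayashi and Shinohara [KS09] therefore fixed the number $k$ of examples, and measured a lesson by the largest error of a concept consistent with it. They found that an optimal teacher sometimes lies. The empty monomial needs $2^n$ examples, so its teacher does best to teach an easier monomial that is almost empty.

Among monomials, the empty concept is the only hard one, and an easy substitute is at hand. We consider the class $\mathcal H_n$ of threshold functions, where no such substitute is evident. Every threshold function needs at least $n+1$ examples to be specified, and some need all $2^n$. This suggests two questions. Can a teacher who lies teach *every* threshold function almost perfectly, using only as many examples as the *easiest* one requires? If so, are the lies necessary?

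We answer both questions affirmatively. Theorem 12 in Section 4 gives, for every target, $n+1$ examples such that all consistent threshold functions have error $2^{-\Omega(n/\log^2 n)}$. Theorem 2 in Section 3 shows that one example fewer leaves error at least $1/4$. Theorem 3 shows that a truthful teacher with $n+1$ examples leaves a constant error for majority, and needs $2^{\Omega(n/\log^2 n)}$ examples to match the lying teacher for the empty concept. Moreover, Theorem 15 shows that $2n+2$ examples give error $O(n^3/2^n)$. In the worst case, all further examples short of the entire truth table thus gain only a polynomial factor.

The closest earlier studies of $\mathcal H_n$ concern exact and truthful teaching. Anthony, Brightwell and Shawe-Taylor [ABS95] showed that nested functions have teaching sets of size $n+1$, and Lozin et al. [LRZZZ17, LZZZ22] found further such families. The average teaching dimension was bounded by $n^2$ in [ABS95], by $2n+2$ in [DFSZ14], and by $2n$ in [Ant26]. Xie [Xie26] recently showed that it is $2n-o(1)$. These results concern special targets or the average target. Our main theorem applies to every target, and uses about half the average number of examples. We know of no earlier proof that the worst case error with $n+1$ examples even tends to zero. The benefit of inconsistent teachers was observed earlier, for randomized learners, by Balbach and Zeugmann [BZ06].

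When instances range over all of $\mathbf R^n$, a teacher can place positively dependent examples on the separating hyperplane, as in [KZSC21]. We also use a positive dependence, but the cube need not have any vertex close enough to that hyperplane. To gain precision we force exponentially growing weights, an idea familiar from threshold gates with large weights and ill-conditioned Boolean matrices [Hås94, AV97]. The main work is to build such a structure next to an arbitrary target without spending any additional example.

## 2 Preliminaries

We write $[i,j]:=\{i,\dots,j\}$ for integers $i\le j$. Logarithms are to base 2.

### 2.1 Threshold Functions

The input space is $X_n:=\{0,1\}^n\subseteq\mathbf R^n$, with the uniform distribution $\mu$. We write $x[i]$ for the $i$-th coordinate of $x$, and identify an instance with the set of positions at which it is 1. The sum of *disjoint* instances is then an instance. An affine subspace of dimension $j$ contains at most $2^j$ instances, since it projects injectively onto some $j$ coordinates.

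We write an affine function as $\ell=\theta+w$, where $\theta$ is a constant and $w$ is linear. It *represents* the concept $\{x\in X_n\mid \ell(x)\ge0\}$. The class of all such concepts is $\mathcal H_n$. It contains all monomials and the empty concept $c_e$. For a concept $c$, we put $\sigma_c(x):=1$ if $x\in c$, and $\sigma_c(x):=-1$ otherwise.

### 2.2 Teaching Error

An *example* is an instance with a label 0 or 1. For a set $S$ of examples, $\mathit{CONS}(S,\mathcal C)$ is the set of concepts in $\mathcal C$ that agree with all its labels. The *teaching dimension* $\mathit{TD}(c,\mathcal C)$ is the least size of a set $S$ with $\mathit{CONS}(S,\mathcal C)=\{c\}$. Since $\mathcal H_n$ contains all singletons, $\mathit{TD}(c_e,\mathcal H_n)=2^n$.

**Definition 1** ([KS09])**.** *The* teaching error *of $S$ for a target $c\in\mathcal C$ is*
$$\mathit{TE}(c,\mathcal C,S):=\max_{c'\in \mathit{CONS}(S,\mathcal C)}\mu(c\,\triangle\, c'),$$
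*or 1 if no concept is consistent with $S$. The* optimal teaching error *$\mathit{OptTE}_k(c,\mathcal C)$ is its minimum over all $S$ with $|S|\le k$. We put $\mathit{OptTE}_k(\mathcal C):=\max_{c\in\mathcal C}\mathit{OptTE}_k(c,\mathcal C)$.*

We call $S$ *truthful* if $c\in\mathit{CONS}(S,\mathcal C)$, and write $\mathit{TruTE}_k(c,\mathcal C)$ for the same minimum over truthful sets only.

## 3 Limits of Short and Truthful Teaching

We begin with two lower bounds. The first applies to all teachers.

**Theorem 2.** *For any $c\in\mathcal H_n$ and any $k\le n$,*
$$\mathit{OptTE}_k(c,\mathcal H_n)\ge 1/4.$$

**Proof:** We show that $\mathit{TE}(c,\mathcal H_n,S)\ge1/4$ whenever a nonzero affine function $\varphi$ vanishes on the instances of $S$. This is always the case if $|S|\le n$.

We may assume that some $\ell$ represents a consistent concept. Then so do $\ell+N\varphi$ and $\ell-N\varphi$. For large $N$, these two concepts disagree wherever $\varphi\ne0$, which is on at least half of $X_n$. One of them has error at least $1/4$. ■

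The second bound applies to truthful teachers. Its part (a) is the argument of [KS09, Lemma 17].

**Theorem 3.**

*(a) For any $k\in[1,2^n-1]$, we have $\mathit{TruTE}_k(c_e,\mathcal H_n)\ge 1/(2k)$.*

*(b) For all sufficiently large odd $n$, the majority concept $c_{\rm maj}$ satisfies $\mathit{TruTE}_{n+1}(c_{\rm maj},\mathcal H_n)\ge 1/200$.*

**Proof:** (a) Fixing the first $\lceil\log(k+1)\rceil$ variables divides $X_n$ into more than $k$ and at most $2k$ subcubes. One of them contains no example, and it is a consistent concept.

(b) Write instances as vectors $z\in\{-1,1\}^{n+1}$ with first coordinate 1, and affine functions as vectors in $\mathbf R^{n+1}$. Majority is represented by $v^\circ:=(0,1,\dots,1)$. Given a truthful set, let $z_0,\dots,z_n$ be its instances, with the negative ones multiplied by $-1$. By the proof of Theorem 2, we may assume that they form a basis. Since $n$ is odd, $\eta_i:=\langle v^\circ,z_i\rangle\ge1$.

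Let $v_0,\dots,v_n$ be the dual basis, and write $v_i=\lambda_iv^\circ+v_i^\perp$ with $v_i^\perp$ orthogonal to $v^\circ$. From $v^\circ=\sum_i\eta_iv_i$ we get $\sum_i\eta_i\lambda_i=1$. Some $i$ satisfies $\|v_i^\perp\|\ge\lambda_i n/\sqrt{n+1}$. Otherwise all $\lambda_i$ are positive, and
$$n+1=\sum_i\langle v_i,z_i\rangle\le1+\sqrt{n+1}\sum_i\|v_i^\perp\|<1+n\sum_i\lambda_i\le n+1 .$$
For this $i$, let $v:=v_i/\|v_i\|$. The cosine $\kappa$ of the angle between $v$ and $v^\circ$ is at most $1/\sqrt2+o(1)$.

Let $Z:=\langle v,z\rangle\operatorname{sgn}\langle v^\circ,z\rangle$ for a random instance $z$. Its distribution is unchanged if the first coordinate of $z$ is also a random sign. By symmetry and the central limit theorem,
$$\mathbf E Z=\kappa\,\mathbf E|\langle v^\circ,z\rangle|/\sqrt n\le1/\sqrt\pi+o(1).$$
We have $\mathbf EZ^2=1$. Szarek's inequality [Sza76] states that $\mathbf E|\langle v,z\rangle|\ge\|v\|/\sqrt2$ for independent random signs, so $\mathbf E|Z|\ge1/\sqrt2$. By the Cauchy–Schwarz inequality, $\mathbf E|Z|-\mathbf EZ\le2\sqrt{\Pr(Z<0)}$. Therefore,
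$$\Pr(Z<0)\ge\tfrac14\left(1/\sqrt2-1/\sqrt\pi\right)^2-o(1)>1/200 .$$
For small $\varepsilon>0$, the vector $v+\varepsilon v^\circ$ represents a consistent concept that errs wherever $Z<0$. ■

## 4 Complexity of Teaching Threshold Functions

### 4.1 Preliminaries

We prepare two tools. The first says that the differences of a dense set account for all but a few coordinates. It is a form of the dissociated set argument of inverse Littlewood–Offord theory; compare [TV09].

**Lemma 4.** *Let $E\subseteq X_n$ with $\mu(E)\ge2^{-\beta}$. There exist $J\subseteq[1,n]$ with $|J|\le\beta$ and a linear projection $\pi$ of $\mathbf R^n$ onto the coordinate subspace $\mathbf R^J$ such that, for every $x\in X_n$,*

1. *the entries of $\pi(x)$ are integers of absolute value at most $n$, and*
2. *$x-\pi(x)$ is a sum of at most $n$ vectors from $E-E$.*

**Proof:** Let $J$ be a maximal set such that no two distinct members of $E$ agree outside $J$. Then $|E|\le2^{n-|J|}$, so $|J|\le\beta$. By maximality, for each $i\notin J$ there is $\delta_i\in E-E$ supported on $J\cup\{i\}$ with $\delta_i[i]=1$. The map $\pi(v):=v-\sum_{i\notin J}v[i]\delta_i$ has the required properties. ■

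An example gives only one inequality. The next lemma nevertheless bounds $p$ linear forms from both sides by $p+1$ examples.

**Lemma 5.** *Let $y_1,\dots,y_p,r_1,\dots,r_q$ be instances forming a basis of $\mathbf R^n$. Suppose that $p$ is even and that consecutive $y_i$ are disjoint. Put $y_0:=y_{p+1}:=0$, and*
$$\begin{aligned}S:={}&\{(y_i+y_{i+1},1)\mid i\in[0,p]\text{ even}\}\\ &\cup\{(y_i+y_{i+1},0)\mid i\in[0,p]\text{ odd}\}\cup\{(r_j,0)\mid j\in[1,q]\}.\end{aligned}$$
*Then $|S|=n+1$ and $\mathit{CONS}(S,\mathcal H_n)\neq\emptyset$. If $\theta+w$ represents a consistent concept, then*
$$\theta\ge0,\qquad |w(y_i)|\le\theta\ \text{ for all } i,\qquad w(r_j)<-\theta\ \text{ for all } j.$$

**Proof:** For an affine function $\theta+w$, let $e_i:=(-1)^i(\theta+w(y_i)+w(y_{i+1}))$. For $k\in[1,p+1]$,
$$e_0+\dots+e_{k-1}=\begin{cases}\theta+w(y_k)&(k\text{ odd}),\\ -w(y_k)&(k\text{ even}).\end{cases}$$
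In particular, $e_0+\dots+e_p=\theta$. Consistency makes every $e_i$ nonnegative, so every partial sum lies between 0 and $\theta$. This gives the first two inequalities. The third is the label of $r_j$.

If an affine function vanishes on the $n+1$ listed instances, the same identities give $\theta=0$ and $w(y_i)=0$. Then $w(r_j)=0$ as well, so $w=0$. Hence the instances are affinely independent, and every labeling of them is realized in $\mathcal H_n$. ■

### 4.2 Teaching by $n+1$ Examples

Throughout this subsection, $c\in\mathcal H_n$ is a fixed target, and $n$ exceeds a sufficiently large absolute constant. We put
$$B:=\left\lfloor\frac{n}{200\log n}\right\rfloor,\qquad b:=\left\lfloor\frac{B}{20\log n}\right\rfloor,\qquad t:=\left\lfloor\frac n{10}\right\rfloor .$$
Thus $n^B\le2^{n/200}$ and $n^{20b}\le2^B$.

We partition $[1,n]$ into parts $I_1,\dots,I_8$. The first six have size $\lfloor n/18\rfloor$, and the last two share the rest as equally as possible. A *product set* is a set $F_1+\dots+F_8$, where $F_i$ is a set of instances contained in $I_i$.

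The plan is as follows. We first move the separating hyperplane slightly, so that it contains a dense product set. This supplies the disjoint instances needed in Lemma 5. We then tilt it to obtain a substitute $\ell^*$ whose values grow geometrically along certain instances. The examples force the same growth on the learner. This makes the slack $\theta$ in Lemma 5 negligible, so the learner's function is nearly a multiple of $\ell^*$.

The next six lemmas carry out the construction for Theorem 12.

**Lemma 6.** *There exist a product set $F$ with $\mu(F)\ge2^{-B}$ and an affine function $\ell_0$ vanishing on $F$ such that*
$$\mu\{x\mid\sigma_c(x)\ell_0(x)\le0\}\le3\cdot2^{-b}.$$

**Proof:** By a small perturbation, choose a representation $\ell=\theta+w$ of $c$ for which the numbers $|\ell(x)|$, $x\in X_n$, are nonzero and distinct. Take $\gamma>0$ with $\mu\{|\ell|\le\gamma\}=2^{-b}$. Divide the real interval from $-\gamma$ to $\gamma$ into $2n$ intervals of length $\gamma/n$. The preimage $E\subseteq X_n$ of one of them has measure at least $2^{-b}/(2n)$.

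Apply Lemma 4 to $E$, and put $\ell_1:=\theta+w\circ\pi$. Since $|w|\le\gamma/n$ on $E-E$, we have $|\ell-\ell_1|\le\gamma$ on $X_n$. Hence $\sigma_c\ell_1>0$ wherever $|\ell|>\gamma$. Now put
$$\ell_2(x):=\ell_1(x)+\zeta\sum_{i=1}^b2^ix[i],$$
where $\zeta>0$ is small enough to preserve these strict inequalities. By avoiding finitely many values of $\zeta$, we also make $\ell_2$ injective on each subcube obtained by fixing the last $n-b$ variables. Every level set of $\ell_2$ then has measure at most $2^{-b}$.

The linear part $w_2$ of $\ell_2$ takes at most $2^b(2n+1)^{b+\log(2n)}\le n^{2b}$ values on $X_n$. Divide $X_n$ into cells according to the eight values $w_2(x\cap I_i)$. There are at most $n^{16b}$ cells. Each is a product set on which $\ell_2$ is constant.

Call a cell *heavy* if its measure is at least $2^{-B}$. The other cells have total measure at most $n^{16b}2^{-B}\le2^{-b}$. Let $F$ be a heavy cell minimizing $|\ell_2(F)|$, and put $\ell_0:=\ell_2-\ell_2(F)$. On a heavy cell, $\ell_0$ is either zero or has the sign of $\ell_2$.

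Thus $\sigma_c\ell_0>0$ outside three sets: $\{|\ell|\le\gamma\}$, the union of the cells that are not heavy, and $\{\ell_0=0\}$. Each has measure at most $2^{-b}$. ■

Let $V:=\operatorname{span}(F-F)$. Since $F$ is a product set, $V=V_1\oplus\dots\oplus V_8$ with $V_i\subseteq\mathbf R^{I_i}$. We enlarge $F$ to $(F+V)\cap X_n$. This changes neither $V$ nor the conclusions of Lemma 6.

Apply Lemma 4 to $F$. Since $x-\pi(x)\in V$ for every instance $x$, the codimension $m$ of $V$ is at most $B$. Also, $X_n$ meets at most $(2n+1)^B\le n^{2B}$ cosets of $V$.

**Lemma 7.** *Let $U(a,x):=\{i\in I_7\mid a[i]=x[i]\}$. There exists $a\in F$ such that, for all but a $2^{-b}$ fraction of the instances $x$, at least $4^B$ members of $F$ agree with $a$ outside $U(a,x)$.*

**Proof:** Choose $a$ and $x$ independently and uniformly from $X_n$. Then $U:=U(a,x)$ is a uniform subset of $I_7$, independent of $a$. Let $N$ be the number of instances in $a+V$ that agree with $a$ outside $U$.

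Given $U$ and the coordinates of $a$ outside $U$, the $2^{|U|}$ possibilities for $a$ lie in at most $n^{2B}$ cosets. At most $n^{2B}4^B$ of these possibilities have $N<4^B$. Hence
$$\Pr(N<4^B)\le n^{2B}4^B\,\mathbf E\,2^{-|U|}=n^{2B}4^B(3/4)^{|I_7|}.$$
Since $(3/4)^{|I_7|}\le2^{-n/8}$ and $\mu(F)\ge2^{-B}$,
$$\Pr(N<4^B\mid a\in F)\le n^{2B}8^B2^{-n/8}\le2^{-b}.$$
Some $a\in F$ does at least as well as the average, and $(a+V)\cap X_n=F$ for this $a$. ■

Complementing variables preserves $\mathcal H_n$, $\mu$ and product sets, so we assume from now on that $a=0$. Then $F=V\cap X_n$, the set $F_i=V_i\cap X_n$ spans $V_i$, and $\ell_0$ is a linear function vanishing on $V$. We define
$$Y:=\{x\in X_n\mid\sigma_c(x)\ell_0(x)>0,\text{ and $x$ is disjoint from at least $4^B$ members of }F_7\}.$$
By Lemmas 6 and 7, $\mu(Y)\ge1-4\cdot2^{-b}$.

Suppose that some linearly independent members of $F_i$ are prescribed. Complete them to a basis of $V_i$ by members of $F_i$, maximizing the absolute value of the determinant. By Cramer's rule, every $y\in F_i$ then has a coefficient of absolute value at most 1 on each added member. We call this a *maximal completion*; it is the usual construction of a barycentric spanner [AK08]. For $i\ne7$, let $\mathcal B_i$ be a maximal completion of the empty set. We choose $\mathcal B_7$ later.

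Take $q\in\{3,4\}$ such that $n-q$ is even. We select *layers* $\mathcal R_0,\dots,\mathcal R_t$ of basis vectors as follows, using no vector twice.

- $\mathcal R_0$ has one member from each of $\mathcal B_1,\dots,\mathcal B_q$.
- For odd $j$, $\mathcal R_j$ has one member from each of $\mathcal B_5$ and $\mathcal B_6$.
- For even $j\ge2$, $\mathcal R_j$ has one member from each of $\mathcal B_1$ and $\mathcal B_2$.

This is possible because $|\mathcal B_i|\ge\lfloor n/18\rfloor-B\ge t/2+1$. Let $u_j$ be the sum of the members of $\mathcal R_j$. For $j\ge1$ and $r\in\mathcal R_j$, the vector $r+u_{j-1}$ is an instance, since its summands lie in different parts.

We define a linear function $\rho$ on $V$ by
$$\rho(r):=(-2)^{j-1}\qquad(r\in\mathcal R_j,\ j\in[1,t]),$$
with $\rho:=0$ on all other members of $\mathcal B_1\cup\dots\cup\mathcal B_6$ and on $V_7\oplus V_8$. The next lemma extends $\rho$ to the substitute for the target.

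**Lemma 8.** *There exist a linear function $\ell^*$ on $\mathbf R^n$ extending $\rho$, and instances $h_1,\dots,h_m\in Y$ forming a basis of $\mathbf R^n/V$, such that*
$$\sigma_c\ell^*\ge0\ \text{ on }Y,\qquad\ell^*(h_1)=\dots=\ell^*(h_m)=0 .$$

**Proof:** The linear extensions $\lambda$ of $\rho$ form an affine space of dimension $m$, whose directions are the linear functions vanishing on $V$. The constraints $\sigma_c(x)\lambda(x)\ge0$ for $x\in Y$ define a polyhedron in this space.

The polyhedron is nonempty, since we may add a large multiple of $\ell_0$ to any extension. It contains no line, since $\mu(Y)>1/2$ implies that $Y$ spans $\mathbf R^n$. Therefore it has a vertex $\ell^*$. At a vertex, there are $m$ tight constraints that are linearly independent on the space of directions. Their instances are linearly independent modulo $V$. ■

For each $k\in[1,m]$, we choose two *partners* $f_k,f_k'\in F_7$ disjoint from $h_k$, so that all $2m$ partners are linearly independent. We can choose them one at a time: there are at least $4^B$ candidates, while the span of the earlier choices contains at most $2^{2B-1}$ instances. Let $\mathcal B_7$ be a maximal completion of the partners. Then
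$$\mathcal B:=\mathcal B_1\cup\dots\cup\mathcal B_8\cup\{h_1,\dots,h_m\}$$
is a basis of $\mathbf R^n$. The function $\ell^*$ vanishes on all its members outside $\mathcal R_1\cup\dots\cup\mathcal R_t$.

The next lemma bounds how much this basis can amplify an inaccuracy.

**Lemma 9.** *If a linear function $g$ satisfies $|g|\le1$ on $\mathcal B$, then $|g|\le n^{5B}$ on $X_n$.*

**Proof:** For $y\in F_i$ with $i\ne7$, we have $|g(y)|\le n$.

For $y\in F_7$, expand $y$ in $\mathcal B_7$, and let $y'$ be the component in the span of the partners. Then $|g(y)-g(y')|\le n$, and the entries of $y'$ have absolute value at most $n+1$. The matrix of the partners has a nonsingular $2m\times2m$ submatrix with entries 0 and 1. By Cramer's rule, the coefficients of $y'$ have absolute value at most $(2m)!\,(n+1)$.

Adding over the eight parts and using $2m\le2B\le n/100$, we obtain
$$|g(y)|\le8n+2B\,(2B)!\,(n+1)\le n^{2B}\qquad(y\in F).$$

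Now apply Lemma 4 to $F$. For every instance $x$, we have $|g(x)-g(\pi(x))|\le2n^{2B+1}$. In particular, $|g|\le3n^{2B+1}$ on $\pi(\mathcal B)$. The set $\pi(\mathcal B)$ contains a basis of $\mathbf R^J$, where $|J|\le B$. These basis vectors and $\pi(x)$ have integer entries of absolute value at most $n$. By Cramer's rule, the coefficients of $\pi(x)$ in this basis have absolute value at most $B!\,n^B$. Therefore,
$$|g(x)|\le2n^{2B+1}+B\cdot B!\,n^B\cdot3n^{2B+1}\le n^{5B}.$$
■

An inaccuracy of this size affects the sign of $\ell^*$ on very few instances.

**Lemma 10.** *Let $\Delta:=4n^{5B}$. Then $\mu\{x\mid|\ell^*(x)|\le\Delta\}<2^{-b}$.*

**Proof:** Suppose otherwise, and apply Lemma 4 to this set with $\beta=b$. Then $|\ell^*(x)-\ell^*(\pi(x))|\le2n\Delta$ for every instance $x$.

Pick one member from each of $\mathcal R_1,\dots,\mathcal R_t$, and consider their $2^t$ subset sums $v\in\mathbf Z^n$. The numbers $\ell^*(v)$ are the subset sums of $1,-2,\dots,(-2)^{t-1}$, so they are distinct integers. By linearity, each is within $2n^2\Delta$ of $\ell^*(\pi(v))$, and $\pi(v)$ takes at most $(2n^2+1)^b$ values. Hence
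$$2^t\le(2n^2+1)^b(4n^2\Delta+1)\le n^{6B}\le2^{3n/100}.$$
This contradicts $t=\lfloor n/10\rfloor$. ■

We now construct the examples.

**Lemma 11.** *There exists a set $S$ of $n+1$ examples with $\mathit{CONS}(S,\mathcal H_n)\ne\emptyset$ and the following property. If $\ell$ represents a consistent concept, then for some $s>0$,*
$$|\ell(x)-s\,\ell^*(x)|\le s\Delta\qquad(x\in X_n).$$

**Proof:** In $\mathcal B$, replace each $r\in\mathcal R_j$ with $j\ge1$ by $r+u_{j-1}$. This change is triangular with unit diagonal, so the result is again a basis consisting of instances. Set aside the $q$ members of $\mathcal R_0$, and arrange the other vectors into three groups of *items*.

1. The first group consists of the vectors that come from $\mathcal B_1,\dots,\mathcal B_6$.
2. The second consists of the ordered triples $(f_k,h_k,f_k')$, each counted as one item, and the remaining members of $\mathcal B_7$.
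3. The third is $\mathcal B_8$.

Each group has $n/3+O(B)$ items, which is less than half of all items. We can therefore order the items so that neighbors belong to different groups.

The first and last vectors of an item are contained in $I_1\cup\dots\cup I_6$, in $I_7$, or in $I_8$, according to its group. Within a triple, consecutive vectors are disjoint by the choice of partners. Writing out the triples thus gives a list $y_1,\dots,y_{n-q}$ of even length in which consecutive instances are disjoint. Let $S$ be the set given by Lemma 5 for this list and $\{r_1,\dots,r_q\}=\mathcal R_0$.

Let $\ell=\theta+w$ represent a consistent concept, and put $s_j:=(-1)^{j+1}w(u_j)$. By Lemma 5, we have $\theta\ge0$ and $s_0>q\theta\ge3\theta$. For $j\ge1$ and $r\in\mathcal R_j$, the same lemma gives $|w(r+u_{j-1})|\le\theta$, that is,
$$|w(r)-(-1)^{j-1}s_{j-1}|\le\theta.\tag{1}$$
Adding (1) over the two members of $\mathcal R_j$, we obtain $|s_j-2s_{j-1}|\le2\theta$. Put $s:=2^{-t}s_t$. Then
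$$|s_j-2^js|\le2\theta\qquad(j\in[0,t]).\tag{2}$$
Indeed, (2) holds for $j=t$, and it passes from $j$ to $j-1$ because
$$|s_{j-1}-2^{j-1}s|\le\tfrac12|2s_{j-1}-s_j|+\tfrac12|s_j-2^js|\le2\theta .$$
In particular, $s\ge s_0-2\theta>\theta\ge0$.

We check that $g:=w-s\ell^*$ satisfies $|g|\le3s$ on the original basis $\mathcal B$.

- For $r\in\mathcal R_j$ with $j\ge1$, we have $\ell^*(r)=(-2)^{j-1}$. So (1) and (2) give $|g(r)|\le3\theta\le3s$.
- On $\mathcal R_0$, we have $\ell^*=0$, and the values of $w$ are negative with sum $-s_0$. So $|g|\le s_0\le s+2\theta\le3s$.
- Every other member of $\mathcal B$ is some $y_i$ with $\ell^*(y_i)=0$. So $|g(y_i)|\le\theta\le s$.

By Lemma 9, $|\ell-s\ell^*|\le\theta+3sn^{5B}\le s\Delta$ on $X_n$. ■

The next theorem is our main result.

**Theorem 12.** *For all sufficiently large $n$,*
$$\mathit{OptTE}_{n+1}(\mathcal H_n)\le2^{-n/(5000\log^2n)}.$$

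**Proof:** For a target $c$, take the set $S$ of Lemma 11, and let
$$G:=\{x\in Y\mid|\ell^*(x)|>\Delta\}.$$
By Lemma 10, $\mu(G)\ge1-5\cdot2^{-b}$. By Lemma 8, $\sigma_c\ell^*>\Delta$ on $G$. By Lemma 11, any $\ell$ representing a consistent concept therefore satisfies $\sigma_c\ell>0$ on $G$. At least one such concept exists, so
$$\mathit{TE}(c,\mathcal H_n,S)\le5\cdot2^{-b}.$$
The theorem follows from $b=(1-o(1))\,n/(4000\log^2n)$. ■

The set $G$ does not depend on the learner, so the $n+1$ examples logically determine the correct label of almost every instance. Since $\mathit{TD}(c_e,\mathcal H_n)=2^n$, we have $\mathit{OptTE}_k(\mathcal H_n)\ge2^{-n}$ for all $k<2^n$. The exponent in Theorem 12 is therefore optimal up to a factor $O(\log^2n)$.

### 4.3 Teaching by $2n+2$ Examples

With twice as many examples, a shorter argument leaves only polynomially many misclassified instances. The *one-inclusion graph* of a class has the concepts as vertices, and joins two of them if they differ on exactly one instance. We use two known results.

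**Theorem 13** ([ABS95]; see also [Ant26, Theorem 3.3])**.** *For any $c\in\mathcal H_n$, $\mathit{TD}(c,\mathcal H_n)$ equals the degree of $c$ in the one-inclusion graph of $\mathcal H_n$.*

**Theorem 14** ([HLW94])**.** *The one-inclusion graph of a class of $N$ concepts with VC dimension at most $D$ has at most $DN$ edges.*

Doliwa et al. [DFSZ14] used this edge bound to control the average teaching dimension. We apply it to growing balls around a given target.

**Theorem 15.** *Let $n\ge2$. Every $c\in\mathcal H_n$ differs on at most $2n(n+1)^2$ instances from some $c'\in\mathcal H_n$ with $\mathit{TD}(c',\mathcal H_n)\le2n+2$. Consequently, whenever $2n+2\le k<2^n$,*
$$\frac1{2^n}\le\mathit{OptTE}_k(\mathcal H_n)\le\frac{2n(n+1)^2}{2^n}.$$

**Proof:** The VC dimension of $\mathcal H_n$ is $D:=n+1$, and Sauer's lemma gives $|\mathcal H_n|\le2^{nD}$. Let $\mathcal D_j$ be the ball of radius $j$ around $c$ in the one-inclusion graph, and put $R:=2nD^2$.

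Suppose that every member of $\mathcal D_R$ has degree at least $2D+1$. Every edge meeting $\mathcal D_j$ lies inside $\mathcal D_{j+1}$, so Theorem 14 gives
$$(2D+1)|\mathcal D_j|\le2D|\mathcal D_{j+1}|\qquad(j<R).$$
Then $|\mathcal D_R|\ge(1+1/(2D))^{R}>2^{nD}$, which is impossible.

Hence some $c'\in\mathcal D_R$ has degree at most $2D$. By Theorem 13, it has a teaching set of size at most $2n+2$. This set has teaching error at most $R/2^n$ for $c$. The lower bound was noted after Theorem 12. ■

Finally, we consider incremental teaching. In [KS09], a concept $c$ is *optimally incrementally teachable* if a single list of examples attains $\mathit{OptTE}_k(c,\mathcal C)$ with its first $k$ entries, for every $k\le\mathit{TD}(c,\mathcal C)$. A class has this property if all its concepts do. The next theorem shows that $\mathcal H_n$ misses it by an exponential factor.

**Theorem 16.** *For all sufficiently large $n$, the class $\mathcal H_n$ is not optimally incrementally teachable. If a list of examples specifies $c_e$, then its first $2n+2$ entries have teaching error*
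$$\Omega(2^n/n^4)\cdot\mathit{OptTE}_{2n+2}(c_e,\mathcal H_n).$$

**Proof:** Such a list is truthful. By Theorem 3(a), its first $2n+2$ entries have error at least $1/(4n+4)$. By Theorem 15, the optimum is $O(n^3/2^n)$. An optimally incremental list for $c_e$ would specify it after $2^n$ entries, so no such list exists. ■

## 5 Conclusions

We determined how many examples are needed to teach every threshold function with vanishing error. The answer is exactly $n+1$, provided that the teacher may lie. Table 1 collects the bounds.

Table 1: Teaching error of $\mathcal H_n$ for the worst target, for large $n$.

| Number $k$ of examples | Lies allowed | Truthful teacher |
|---|---|---|
| $k\le n$ | $\ge1/4$ | $\ge1/4$ |
| $k=n+1$ | $2^{-\Omega(n/\log^2n)}$ | $\ge1/200$ ($n$ odd) |
| $2n+2\le k<2^n$ | between $1/2^n$ and $O(n^3)/2^n$ | $\ge1/(2k)$ |
| $k=2^n$ | $0$ | $0$ |

For monomials, the optimal error falls by roughly half with each example until it reaches $2^{-n}$ [KS09]. For threshold functions, it stays at least $1/4$ for $n$ examples, and the next example makes it almost exponentially small. Lies are also needed for more than the empty concept. By Theorems 3 and 12, for large odd $n$, every optimal set of $n+1$ examples for majority contains a lie.

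We close with some open problems. Is $\mathit{OptTE}_{n+1}(\mathcal H_n)$ at most $2^{-\Omega(n)}$, or even $\mathrm{poly}(n)/2^n$? Our $n+1$ examples leave many consistent concepts, all close to the target. Is every threshold function also close to one whose teaching dimension is exactly $n+1$? Our construction relies on pigeonhole arguments and gives no efficient algorithm. Can comparable examples be found in polynomial time from the weights of the target, and how few lies suffice?
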